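# On-Line Pitman Estimation of Autoregressive Parameters with Stable, Unit and Explosive Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

An on-line estimator is constructed for the $AR(m)$ model with any combination of stable, unit and explosive roots. The innovations are i.i.d. with mean zero, a finite moment of some order above two, and an unknown density with finite Fisher information. The procedure stores $O(m^2+\log^2t)$ real numbers at time $t$ and is strongly consistent. Unless $1$ is a characteristic root, it is asymptotically equivalent to the Pitman estimator computed from all the data with the true density, and it recovers the corresponding posterior in total variation. When $1$ is a root, a variant has the same property if the density is known or known to be symmetric. Without such knowledge, the procedure recovers the limiting likelihood of a one-parameter family of densities with that parameter integrated out.

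**Keywords:** Adaptive estimation, Asymptotic efficiency, Explosive autoregression, Pitman estimator, Recursive procedures, Unit roots

## 1 Introduction

Stochastic approximation, which originated in [18], gives recursive estimators that are as accurate as maximum likelihood in regular models; see [5] and [17]. Recursions for an unknown noise density were studied in [4] and [15]. For autoregressions, Sharia [19, Corollary 5.3] proved that a likelihood recursion truncated around the least squares (LS) estimator is asymptotically efficient, with almost sure error $o(t^{-\delta})$ for all $\delta<1/2$. That theorem concerns a stationary $AR(1)$ process whose innovation density is known, has four moments and satisfies further smoothness conditions. Sharia and Zhong [20], [21] later gave general sufficient conditions for rates and asymptotic linearity of multivariate truncated recursions. On-line Gaussian approximation of posteriors in regular models is studied in [14].

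More is known when the whole sample can be stored. Adaptive estimators for stationary processes were obtained in [11] and [3], and the likelihood theory for roots on the unit circle was developed in [9]. At the root $1$, adaptation to a general density is impossible, although it is possible under symmetry ([8], [23]). For the explosive $AR(1)$ process, Koul and Pflug [10] showed that the limit experiment is in general neither normal nor mixed normal. They constructed off-line Pitman-type estimators that attain its minimax law when the density is unknown.

We treat all these regimes, and their mixtures, by one on-line procedure. Compared with [19], the order and the roots are arbitrary and the density is unknown. It is only required to have mean zero, a moment of order above two and finite Fisher information. If $1$ is not a root, the procedure asymptotically reproduces the flat-prior posterior of a statistician who knows the density and keeps all the data (Theorem 4.1). The root $1$ is covered by a variant under symmetry or a known density, and by Theorem 4.2 otherwise. We know of no earlier on-line result of this kind for unit or explosive roots, and of no off-line one for mixtures of the three types of roots with an unknown density.

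Our assumptions are not weaker than all earlier ones. Off-line stationary results need only a finite variance, and [10] allows some densities with infinite information. Also, our memory grows slowly with $t$. A fixed-memory version is given for a known density and non-explosive roots.

Section 2 motivates and defines the procedure. Section 3 deals with convergence and Section 4 with efficiency. Special cases are discussed in Section 5, and all proofs are collected in the appendices.

## 2 On-line estimation algorithms

Consider the process
$$X_t=\theta^Tx_t+\xi_t,\qquad x_t=(X_{t-1},\dots,X_{t-m})^T,\qquad t\ge1,\tag{2.1}$$
where $\theta\in\mathbb R^m$ and $x_1$ is independent of the i.i.d. sequence $\xi_t$. The *roots* are the zeros of $\lambda^m-\theta^{(1)}\lambda^{m-1}-\dots-\theta^{(m)}$. A root is stable, unit or explosive if its modulus is less than, equal to or greater than one. We assume throughout that

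**(G)** $\xi_t$ has an absolutely continuous density $g$ with $i_g=\int(g')^2/g<\infty$, $E\xi_t=0$, and $E|\xi_t|^p<\infty$ for some $p>2$.

Put $\sigma^2=E\xi_t^2$ and $\ell=-g'/g$, with $\ell=0$ where $g=0$. The auxiliary estimator is recursive LS:
$$S_t=S_{t-1}+x_tx_t^T,\qquad \tilde\theta_t=\tilde\theta_{t-1}+S_t^{-1}x_t(X_t-\tilde\theta_{t-1}^Tx_t),\qquad S_0=I,\quad\tilde\theta_0=0.$$
Errors are measured in the norm $\|v\|_t=(v^TS_tv)^{1/2}$, which gives each direction its own rate. Our benchmark is the posterior under Lebesgue prior and its mean, the Pitman estimator:
$$\pi_t(v)\propto\prod_{s=1}^tg(X_s-v^Tx_s),\qquad\theta_t^P=\int v\,\pi_t(v)\,dv.\tag{2.2}$$

An explosive root creates two difficulties. First, the last few observations carry a fixed share of the information, so their likelihood cannot be replaced by a Gaussian one. Second, the residual $X_t-\tilde\theta_{t-1}^Tx_t$ does not approach $\xi_t$. A short buffer removes both. We keep the latest likelihood factors in their exact form, and compute each residual after a delay. The older observations are compressed into a linearised score.

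The procedure consists of overlapping runs $j=4,5,\dots$. For run $j$ put
$$n_j=j!,\qquad k=j^2,\qquad r=\lceil\log j\rceil .$$
For $s>n_{j-1}$, this run computes at time $s+k$ the delayed residual
$$e_s=X_s-\tilde\theta_{s+k}^Tx_s .$$

**Step 1 (learning).** Let $\hat g$ be the histogram density of the residuals with $n_{j-1}<s\le n_j-k$. Its cells have length $1/j$ and cover $[-j,j)$. Residuals outside this interval count in the denominator only, so $\int\hat g\le1$.

Let $\phi_1,\phi_2,\dots$ enumerate the functions $\sin(\omega z)/(1+\omega^2)$ and $\cos(\omega z)/(1+\omega^2)$ with rational $\omega\ge0$. At time $n_j$, choose $\psi$ to minimise
$$\int(\psi^2-2\psi')\,\hat g\quad\text{over}\quad\Psi_r=\Big\{\sum_{i\le r}c_i\phi_i:\ \sum_{i\le r}|c_i|\le r\Big\},$$
taking the minimiser with the smallest Euclidean norm of coefficients. This criterion for estimating a score is due to Cox [2]. Put
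$$\hat\imath=\int\psi^2\hat g,\qquad\hat\sigma^2=j^{-1}+\int\min(z^2,r^2)\,\hat g(z)\,dz.$$

**Step 2 (accumulation).** At time $t$, let $\mathcal B=\{s:n_j<s\le t-k\}$, $n=|\mathcal B|$ and $\bar x=n^{-1}\sum_{\mathcal B}x_s$. Define
$$\psi_s(v)=\psi(e_s)+\psi'(e_s)(\tilde\theta_{s+k}-v)^Tx_s,$$
$$U_t(v)=\sum_{\mathcal B}(x_s-\bar x)\psi_s(v)+\hat\sigma^{-2}\bar x\sum_{\mathcal B}(X_s-v^Tx_s),\tag{2.3}$$
$$\Gamma_t=\hat\imath\sum_{\mathcal B}(x_s-\bar x)(x_s-\bar x)^T+\hat\sigma^{-2}n\bar x\bar x^T.\tag{2.4}$$
With $x_s^+=(1,x_s^T)^T$, these are determined by the running sums of $X_s$, $x_s^+(x_s^+)^T$, $x_s^+\psi_s(0)$ and $\psi'(e_s)x_s^+x_s^T$. Each sum gains one term per time step.

**Step 3 (output).** Run $j$ reports when $n_{j+1}<t\le n_{j+2}$. Let $\hat\pi_t$ be the probability density on the ellipsoid $\mathcal E_t=\{v:\|v-\tilde\theta_t\|_t\le r\}$ proportional to
$$\exp\Big\{U_t(\tilde\theta_t)^T(v-\tilde\theta_t)-\tfrac12(v-\tilde\theta_t)^T\Gamma_t(v-\tilde\theta_t)\Big\}\prod_{s=t-r+1}^t\hat g(X_s-v^Tx_s),\tag{2.5}$$
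and put
$$\hat\theta_t=\int v\,\hat\pi_t(v)\,dv.$$
If $t\le5!$, or if (2.5) has zero integral over $\mathcal E_t$, put $\hat\theta_t=\tilde\theta_t$. The restriction to $\mathcal E_t$ is an LS truncation in the spirit of [19].

We call this the *general procedure*. The *uncentred procedure* is used only when $g$ is known or is known to be symmetric. It sets $\bar x=0$ in (2.3) and (2.4). For symmetric $g$, it uses only the sine functions. For known $g$, it takes $\hat g=g$ and replaces $\psi$ by $\psi-\int\psi g$. In both cases $\int\psi g=0$.

At most three runs are active at any time, and $j=O(\log t)$. Each run stores $k+m$ observations, $2j^2$ counts, $r$ coefficients and $O(m^2)$ sums. The total is $O(m^2+\log^2t)$ real numbers. Step 3 is an $m$-dimensional integration, needed only when an estimate is requested. The tuning sequences are chosen to keep the proofs short, and we make no claim about small samples.

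## 3 Convergence

From now on, $\theta$ and $g$ are fixed, and $j,k,r$ refer to the run reporting at time $t$.

**Theorem 3.1** *Suppose that (G) holds. For either procedure and every $\theta\in\mathbb R^m$, $\hat\theta_t\to\theta$ a.s. If there is no explosive root, then $|\hat\theta_t-\theta|=O(\sqrt{\log t/t})$ a.s.*

## 4 Asymptotic behaviour

The following is the main result.

**Theorem 4.1** *Suppose that (G) holds and that one of the following conditions is satisfied:*

**(i)** *the general procedure is used and $1$ is not a root, that is, $\theta^{(1)}+\dots+\theta^{(m)}\ne1$;*

**(ii)** *$g$ is known or known to be symmetric, the uncentred procedure is used, and $\theta\in\mathbb R^m$ is arbitrary.*

*Then $\pi_t$, $\hat\pi_t$ and their means are well defined with probability tending to one, and*
$$\int\big(1+\|v-\theta\|_t\big)\,|\hat\pi_t(v)-\pi_t(v)|\,dv\to0\quad\text{in probability}.\tag{4.1}$$
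*In particular, $\|\hat\theta_t-\theta_t^P\|_t\to0$ in probability.*

To describe the remaining case we need local coordinates. Let $d$ be the number of explosive roots. Appendix A constructs non-random invertible matrices $\Lambda_t$ such that $\Lambda_tS_t\Lambda_t^T$ and its inverse are bounded in probability. Write
$$v=\theta+\Lambda_t^Tu,\qquad a_s=\Lambda_tx_s,\qquad u=(u_0,u_1),\qquad a_s=(a_s^0,a_s^1),$$
where the last $d$ coordinates belong to the explosive roots. Put $b(z)=\ell(z)-z/\sigma^2$. Since $E\xi_t\ell(\xi_t)=1$, we have $\nu:=Eb^2(\xi_t)=i_g-\sigma^{-2}$. With sums over $1\le s\le t$, define
$$M_t=\sum a_s^0\ell(\xi_s),\quad J_t=\sum a_s^0(a_s^0)^T,\quad\mu_t=t^{-1/2}\sum a_s^0,\quad B_t=t^{-1/2}\sum b(\xi_s),$$
$$W_t(u)=\prod_{s=t-r+1}^t\frac{g(\xi_s-u^Ta_s)}{g(\xi_s)},\qquad Y_t(u)=\exp\big\{M_t^Tu_0-\tfrac12i_gu_0^TJ_tu_0\big\}W_t(u),$$
$$Y_t^*(u)=Y_t(u)\exp\big\{-B_t\mu_t^Tu_0+\tfrac12\nu(\mu_t^Tu_0)^2\big\}.$$
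Let $\pi_t^*$ be the density of $v$ when $u$ has density proportional to $Y_t^*$.

**Theorem 4.2** *Suppose that (G) holds, and let $\theta\in\mathbb R^m$ be arbitrary.*

**(a)** *For the general procedure, (4.1) holds with $\pi_t^*$ in place of $\pi_t$. If $\nu=0$, that is, if $g$ is Gaussian, then (4.1) also holds as stated.*

**(b)** *There are densities $g_\lambda$ satisfying (G), with $g_0=g$, such that for fixed $u$ and $\eta$ the likelihood ratio of $(\theta+\Lambda_t^Tu,\,g_{\eta/\sqrt t})$ to $(\theta,g)$ equals*
$$Y_t(u)\exp\big\{\eta(B_t-\nu\mu_t^Tu_0)-\tfrac12\nu\eta^2\big\}+o_P(1).\tag{4.2}$$
*If $\nu>0$, the integral over $\eta$ of the leading term is $Y_t^*(u)$ times a factor that does not depend on $u$.*

**Remark 4.3** Thus the correction in $Y_t^*$ already arises when $g$ is known up to one real parameter, and the procedure pays nothing further for the rest of $g$. The centring in (2.3) follows the treatment of unit root tests in [8] and [23].

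**Remark 4.4** Efficiency is understood here as equivalence with (2.2). For stable roots it gives the usual information bound (Corollary 5.1). For the explosive $AR(1)$ process, the minimax interpretation of Pitman estimators is discussed in [10]. We do not prove a minimax theorem for general roots. Our limits are pointwise in $(\theta,g)$, and those in probability persist under any contiguous sequence of laws.

## 5 Examples

### 5.1 Non-explosive processes

**Corollary 5.1** *Under the conditions of Theorem 4.1, suppose that $d=0$.*

**(a)** *The estimator is asymptotically linear:*
$$\Big\|\hat\theta_t-\theta-(i_gS_t)^{-1}\sum_{s=1}^tx_s\ell(\xi_s)\Big\|_t\to0\quad\text{in probability}.$$
*If all roots are stable and $\Sigma$ is the stationary covariance matrix of $x_t$, then*
$$(i_gS_t)^{1/2}(\hat\theta_t-\theta)\xrightarrow{d}\mathcal N(0,I),\qquad\sqrt t(\hat\theta_t-\theta)\xrightarrow{d}\mathcal N\big(0,(i_g\Sigma)^{-1}\big).$$

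**(b)** *Part (a) and Theorem 3.1 remain true if $k=0$ and Step 3 is replaced by*
$$\hat\theta_t=\Phi_{\mathcal E_t}\big(\tilde\theta_t+\Gamma_t^{-1}U_t(\tilde\theta_t)\big).$$
*Here $\Phi_{\mathcal E_t}$ is the projection in $\|\cdot\|_t$, and $\hat\theta_t=\tilde\theta_t$ if $\Gamma_t$ is singular. For known $g$, this version stores only $O(m^2)$ data-dependent numbers.*

For $m=1$ and $|\theta|<1$, we recover the conclusions of [19, Corollary 5.3]. For example, with Student innovations the limiting variance is
$$(1-\theta^2)\frac{(\alpha+3)(\alpha-2)}{\alpha(\alpha+1)}.$$
It is attained for any unknown number of degrees of freedom $\alpha>2$, whereas the efficiency result in [19] is for a known $\alpha\ge5$.

### 5.2 An explicit example: explosive AR(1)

**Corollary 5.2** *Suppose that (G) holds, $m=1$ and $|\theta|>1$. Put*
$$V_t(h)=\prod_{i=0}^{r-1}g(\xi_{t-i}-\theta^{-i}h),\qquad\zeta_t=\frac{\int hV_t(h)\,dh}{\int V_t(h)\,dh}.$$
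*Then $X_{t-1}(\hat\theta_t-\theta)-\zeta_t\to0$ in probability.*

The variable $\zeta_t$ is the error of the Pitman estimator of $h$ from the observations $\theta^{-i}h+\xi_{t-i}$, $0\le i<r$. In that linear model it has the smallest mean square error among all equivariant estimators, including LS.

## A Proofs

By conditioning, we may take $x_1$ to be non-random. Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$ and $\kappa=1/2-1/p$. The letters $C$ and $c$ denote positive constants. Blocks of dimension zero are omitted.

We use repeatedly that a martingale is $O_P(1)$, or $o_P(1)$, if its quadratic characteristic is (Lenglart's inequality). From the definitions,
$$r\to\infty,\quad r=O(\log\log t),\quad k/\log t\to\infty,\quad n/t\to1,\quad t/n_{j-1}=O(\log^3t).\tag{A.1}$$

**Proof of Theorem 3.1** Lai and Wei [13] proved that, for arbitrary roots, ordinary LS is strongly consistent and $\liminf\lambda_{\min}(S_t)/t>0$ a.s. Their assumption is that the innovations are martingale differences with conditional variances bounded away from zero and bounded conditional $p$-th moments. It holds under (G).

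It follows that $\tilde\theta_t$ differs from ordinary LS by $O(1/t)$. Since $\hat\theta_t\in\mathcal E_t$, also $|\hat\theta_t-\tilde\theta_t|=O(r/\sqrt t)$ a.s. This proves consistency.

If $d=0$, then $X_t$ grows at most polynomially, so $\log\lambda_{\max}(S_t)=O(\log t)=o(\lambda_{\min}(S_t))$. By [12, Theorem 1], the LS error is then $O(\{\log\lambda_{\max}(S_t)/\lambda_{\min}(S_t)\}^{1/2})$ a.s. ◇

We now construct $\Lambda_t$, following [1] and [13]. Let $\Theta(z)=1-\sum\theta^{(i)}z^i$, and let $L$ be the lag operator. For a factor $R$ of $\Theta$ with $R(0)=1$, the process $X_s^R=(\Theta/R)(L)X_s$ satisfies $R(L)X_s^R=\xi_s$. Take the coordinates $X^R_{s-1},\dots,X^R_{s-l}$ for the following choices of $R$.

- $R$ is the stable factor and $l$ is the number of stable roots, including zero roots. These coordinates have exponent $q=1/2$.
- $R=\Theta_i^q$ and $l=\deg\Theta_i$. Here $\Theta_i$ is an irreducible real factor with zeros on the unit circle, and the exponent $q$ runs from $1$ to the multiplicity of $\Theta_i$.
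- $R$ is the explosive factor and $l=d$.

By partial fractions, these coordinates form a vector $Qx_s=(y_s,z_s)$ with $Q$ invertible, where $z_s$ is the explosive part. We have $z_{s+1}=Az_s+\mathbf e\xi_s$, where $A$ is the companion matrix of the explosive factor and $\mathbf e=(1,0,\dots,0)^T$. Let $N_t$ be diagonal with the entries $t^q$, and put
$$\Lambda_t=\operatorname{diag}(N_t^{-1},A^{-t})\,Q.$$

**Lemma A.1**

**(a)** *$\max_{s\le t}E|a_s^0|^p\le Ct^{-p/2}$. There are $\varrho\in(0,1)$ and a random $\beta$ with $E\beta^2<\infty$ such that $|A^{-\tau}z_s|\le\beta\varrho^{\tau-s}$ for all $s\le\tau$.*

**(b)** *$J_t^{-1}=O_P(1)$. For fixed $i\ge0$, the sum of $(A^{-\tau}z_s)(A^{-\tau}z_s)^T$ over $\tau-i-d<s\le\tau-i$ converges a.s., as $\tau\to\infty$, to a positive definite matrix.*

**(c)** *For fixed $N$, the quantity $\min_{|\mathcal I|\le N}\lambda_{\min}\big(\sum_{s\le t,\,s\notin\mathcal I}a_sa_s^T\big)$ is bounded away from zero in probability.*

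**(d)** *If $1$ is not a root, then $\mu_t\to0$ in probability.*

**Proof** (a) A unit root coordinate has moving average coefficients $O(l^{q-1})$ at lag $l$, and its initial values contribute $O(s^{q-1})$. For stable coordinates, both decay geometrically. The Marcinkiewicz–Zygmund inequality therefore bounds the $L^p$ norm of each coordinate by $Cs^{q-1/2}$.

Next,
$$A^{-s}z_s=A^{-1}z_1+\sum_{i<s}A^{-i-1}\mathbf e\,\xi_i,\qquad\|A^{-i}\|\le C\varrho^i.$$
Hence $\sup_s|A^{-s}z_s|$ is square integrable and $A^{-s}z_s\to z_\infty$ a.s. This proves (a).

(b) Initial values contribute $o_P(1)$ to $J_t$. With zero initial values, the unit root block of $J_t$ converges in distribution to an a.s. positive definite matrix. This is the result of Chan and Wei [1, Section 3], which holds for martingale differences with constant conditional variance and bounded conditional $p$-th moments. The stable block converges to a positive definite covariance matrix by the ergodic theorem.

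For the cross terms, let $y'_s$ be a unit root coordinate with exponent $q$. Splitting off $E(y_s'\mid\mathcal F_{s-l-1})$ gives
$$E\Big|\sum_{l<s\le t}y_s'\xi_{s-l}\Big|\le C(t^q+tl^{q-1/2}).$$
Sum over $l$ with the geometric weights of a stable coordinate, and divide by $t^{q+1/2}$. The result tends to zero, so $J_t^{-1}=O_P(1)$.

The vector $\mathbf e$ is cyclic for $A$. Thus the first $d$ terms of the series for $z_\infty$ have a joint density in $\mathbb R^d$, and so does $z_\infty$. The polynomial $\det(z,A^{-1}z,\dots,A^{1-d}z)$ is non-zero at $z=\mathbf e$, hence a.s. non-zero at $z_\infty$. This gives the second assertion.

(c) Among the last $(N+1)d$ indices, some block of $d$ consecutive ones avoids $\mathcal I$. Keep only that block and the indices $s\le t'=\lfloor t/2\rfloor$ outside $\mathcal I$. By (a), $\max_s|a_s^0|=O_P(t^{-\kappa})$. Up to $o_P(1)$, the retained sum is therefore block diagonal. Its blocks are $N_t^{-1}N_{t'}J_{t'}N_{t'}N_t^{-1}$ and one of $N+1$ matrices covered by (b).

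(d) Sum $R(L)X_s^R=\xi_s$ over $s\le t$. As $R(1)\ne0$, the sum of a coordinate has $L^2$ norm at most $C(t^{1/2}+t^{q-1/2})=o(t^{q+1/2})$. ◇

In particular, $\sum_{s\le t}|a_s|^2$, $\Lambda_tS_t\Lambda_t^T$ and the inverse of the latter are $O_P(1)$. So are $M_t$, $\mu_t$ and $B_t$. Since
$$\tilde\theta_t-\theta=S_t^{-1}\Big(\sum_{s\le t}x_s\xi_s-\theta\Big),\tag{A.2}$$
the local coordinate $\tilde u$ of $\tilde\theta_t$ is also $O_P(1)$. By (A.1), $\varrho^k$ is smaller than every power of $1/t$.

**Lemma A.2** *The errors $w_s=\xi_s-e_s$ satisfy $\sum_{n_{j-1}<s\le t-k}w_s^2=O_P(\log^ct)$ for some $c$.*

**Proof** For $n_{j-1}<\tau\le t$, put $D_\tau=\operatorname{diag}(N_t^{-1},A^{-\tau})Q$. In $D_\tau S_\tau D_\tau^T$, keep only the terms with $s\le t'=\lfloor n_{j-1}/2\rfloor$ or $\tau-d<s\le\tau$. By Lemma A.1(a), their sum is block diagonal up to an error $O_P(t^{-\kappa})$, uniformly in $\tau$. Its blocks are $N_t^{-1}N_{t'}J_{t'}N_{t'}N_t^{-1}$ and the explosive matrix of Lemma A.1(b) with $i=0$. Since $t/t'=O(\log^3t)$,
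$$\max_\tau\|(D_\tau S_\tau D_\tau^T)^{-1}\|=O_P(\log^ct).$$

Take $\tau=s+k$. By (A.2),
$$w_s=(D_\tau x_s)^T(D_\tau S_\tau D_\tau^T)^{-1}D_\tau\Big(\sum_{i\le\tau}x_i\xi_i-\theta\Big).$$
Here $|D_\tau x_s|\le|a_s^0|+\beta\varrho^k$. Doob's inequality gives $\max_\tau|\sum_{i\le\tau}a_i^0\xi_i|=O_P(1)$. The explosive part of $D_\tau\sum x_i\xi_i$ is at most
$$\beta\chi_s+C\beta\varrho^k\max_{i\le t}|\xi_i|,\qquad\text{where }\ \chi_s=\sum_{i=s+1}^{s+k}\varrho^{s+k-i}|\xi_i|,$$
and the second term is $o_P(1)$. Hence, uniformly in $s$,
$$|w_s|\le O_P(\log^ct)\,(|a_s^0|+\varrho^k)(1+\chi_s).$$
The variable $\chi_s$ is independent of $a_s^0$ and has a bounded second moment. So $\sum_s(|a_s^0|+\varrho^k)^2(1+\chi_s)^2$ has bounded expectation. ◇

**Lemma A.3** *We have $\|\hat g-g\|_1=O_P(1/j)$. Moreover, in probability,*
$$\int(\psi-\ell)^2g\to0,\qquad\hat\imath\to i_g,\qquad\int\psi'g\to i_g,\qquad\hat\sigma^2\to\sigma^2.$$

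**Proof** Step 1 uses at least $ct/\log^2t$ residuals. First consider the histogram of the corresponding innovations. Its bias in $L^1$ is at most $j^{-1}\int|g'|+P(|\xi_1|\ge j)=O(1/j)$. Its random error is $O_P(jt^{-1/2}\log t)$.

The variables $e_s$ and $\xi_s$ can be classified differently only if $|w_s|>t^{-1/4}$, or if $\xi_s$ is within $t^{-1/4}$ of a cell boundary. By Lemma A.2 and the boundedness of $g$, the proportion of such $s$ is $O_P(t^{-1/4}\log^ct)$. This proves the first assertion.

Functions in $\Psi_r$ and their first two derivatives are bounded by $r$. Integration by parts gives $\int\psi'g=\int\psi\ell g$, so
$$\int(\psi^2-2\psi')g=\int(\psi-\ell)^2g-i_g.$$
The minimiser therefore satisfies
$$\int(\psi-\ell)^2g\le\inf_{\phi\in\Psi_r}\int(\phi-\ell)^2g+6r^2\|\hat g-g\|_1.$$
By uniqueness of Fourier transforms, the $\phi_i$ span a dense subspace of $L^2(g)$. For symmetric $g$, the score $\ell$ is odd and the sines suffice. Thus the infimum tends to zero.

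Centring $\psi$ does no harm, because $\int\ell g=0$. The remaining limits follow from $r^2/j\to0$. ◇

Put $\hat J=\Lambda_t\Gamma_t\Lambda_t^T$ and $\hat M=\Lambda_tU_t(\tilde\theta_t)+\hat J\tilde u$. Up to a term not depending on $u$, the exponent in (2.5) is
$$\hat q(u)=\hat M^Tu-\tfrac12u^T\hat Ju.$$
Let $\iota=1$ for the general procedure and $\iota=0$ for the uncentred one.

**Lemma A.4** *The non-explosive blocks of $\hat M$ and $\hat J$ are*
$$M_t-\iota B_t\mu_t+o_P(1)\qquad\text{and}\qquad i_gJ_t-\iota\nu\mu_t\mu_t^T+o_P(1).$$
*All their other entries are $O_P(1/t)$.*

**Proof** Sums here are over $\mathcal B$. Put $\bar a=\Lambda_t\bar x$. Then $\max_{\mathcal B}|a_s|=O_P(t^{-\kappa})$ and $\bar a=O_P(t^{-1/2})$. We have $\Lambda_tU_t(\tilde\theta_t)=\Lambda_tU_t(\theta)-H\tilde u$, where
$$H=\sum(a_s-\bar a)\psi'(e_s)a_s^T+\hat\sigma^{-2}n\bar a\bar a^T.$$
Taylor's formula gives
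$$|\psi_s(\theta)-\psi(\xi_s)|\le rw_s^2/2,\qquad|\psi'(e_s)-\psi'(\xi_s)|\le r|w_s|.$$
By Lemma A.2 and the Cauchy–Schwarz inequality, replacing $\psi_s(\theta)$ by $\psi(\xi_s)$ and $\psi'(e_s)$ by $\psi'(\xi_s)$ changes $\Lambda_tU_t(\theta)$ and $H$ by $O_P(rt^{-\kappa}\log^ct)=o_P(1)$. This bound is pathwise, so it does not matter that $e_s$ depends on later observations.

The function $\psi$ is $\mathcal F_{n_j}$-measurable. Hence $\sum a_sa_s^T\{\psi'(\xi_s)-\int\psi'g\}$ is a martingale, with characteristic at most $Cr^2\sum|a_s|^4=o_P(1)$. Likewise,
$$\bar a\sum a_s^T\Big\{\psi'(\xi_s)-\int\psi'g\Big\}=O_P(rt^{-1/2}).$$
By Lemma A.3, both $H$ and $\hat J$ equal $i_g\sum a_sa_s^T-\nu n\bar a\bar a^T+o_P(1)$. Consequently $\hat M=\Lambda_tU_t(\theta)+o_P(1)$.

In $\sum(a_s-\bar a)\psi(\xi_s)$ we may replace $\psi$ by $\psi-\int\psi g$, because either $\sum(a_s-\bar a)=0$ or $\int\psi g=0$. The function $\delta=\psi-\int\psi g-\ell$ has mean zero and tends to zero in $L^2(g)$. Thus the martingales $\sum a_s\delta(\xi_s)$ and $n^{-1/2}\sum\delta(\xi_s)$ are $o_P(1)$, and
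$$\hat M=\sum a_s\ell(\xi_s)-\bar a\sum b(\xi_s)+o_P(1).$$
Only $o(t)$ indices in $[1,t]$ lie outside $\mathcal B$. By Lemma A.1(a), restoring them changes the non-explosive blocks by $o_P(1)$.

Finally, the explosive rows of $\hat J$ and $\Lambda_tU_t(\tilde\theta_t)$ are linear in the vectors $a_s^1$, $s\in\mathcal B$. Their coefficients are bounded in probability by a power of $t$, while $|a_s^1|\le\beta\varrho^k$. As $\hat J$ is symmetric, the last assertion follows. ◇

Let $Z_t(u)=\prod_{s\le t}g(\xi_s-u^Ta_s)/g(\xi_s)$ be the exact likelihood ratio. The next lemma uses the notion of a *tame* sequence, defined in Appendix B.

**Lemma A.5** *The sequences $Z_t$, $Y_t$, $Y_t^*$ and $e^{-\varepsilon|u_0|^2}W_t$, for any $\varepsilon>0$, are tame. The integrals of $Y_t$ and $Y_t^*$ are bounded away from zero in probability.*

**Proof** Fix a large integer $N$. By Lemma A.1, for large $K$ and $t$ the following hold on an event $\Omega$ of probability arbitrarily close to one:

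- $\sum_{s\le t}|a_s|^2\le K$;
- the minimum in Lemma A.1(c) is at least $1/K$;
- $\sum a_s^1(a_s^1)^T\ge K^{-1}I$ on each of the last $N$ disjoint blocks of $d$ consecutive indices.

Put $h_s=(u^Ta_s)^2/(4\sigma^2)$. On $\Omega$, deleting any $N-1$ terms from $\sum h_s$ leaves at least $c|u|^2$. So the sum of $h_{s_1}\cdots h_{s_N}$ over ordered tuples of distinct indices is at least $(c|u|^2)^N$. Hence
$$\prod_{s\le t}(1+h_s)\ge\max\{1,(c|u|^2)^N/N!\},$$
and Lemma B.1(a) gives
$$E\,1_\Omega Z_t^{1/2}(u)\le C(1+|u|)^{-N}.$$

On each of the last $N$ blocks, the triangle inequality gives $1+|u_1|\le C(1+|u_0|)(1+\sum h_s)^{1/2}$. Therefore
$$E\,1_\Omega W_t^{1/2}(u)\le C(1+|u_0|)^N(1+|u_1|)^{-N}.$$
Insert these two bounds in (B.1) and sum over the cubes. For $N(1-\alpha)>m+1$, this shows that $Z_t$ and $e^{-\varepsilon|u_0|^2}W_t$ are tame.

Since $\mu_t\mu_t^T\le J_t$, we have
$$i_gJ_t\ge i_gJ_t-\nu\mu_t\mu_t^T\ge\sigma^{-2}J_t.\tag{A.3}$$
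So $Y_t$ and $Y_t^*$ are bounded by $O_P(1)e^{-\varepsilon_t|u_0|^2}W_t$ with $1/\varepsilon_t=O_P(1)$, and they are tame.

By Lemma B.1(b) and Markov's inequality, $W_t\ge1/4$ on at least half of the ball $|u|\le\delta$, except with probability $P(\Omega^c)+2i_gK\delta^2$. The exponential factors are bounded below in probability on this ball. Taking $\delta$ small proves the last assertion. ◇

**Proof of Theorems 4.1 and 4.2(a)** Write $F_t\approx G_t$ if $\int(1+|u|)|F_t-G_t|\,du\to0$ in probability.

We first treat the exact likelihood. Fix $u$. By Lemma A.1(a),
$$\max_{s\le t-r}|a_s|,\qquad\sum_{s\le t-r}|a_s^1|^2,\qquad\sum_{t-r<s\le t}|a_s^0|^2$$
all tend to zero in probability. Apply Lemma B.3 to the shifts $u^Ta_s$, $s\le t-r$. Since $EW_t(u)\le1$, we obtain $Z_t(u)-Y_t(u)=o_P(1)$. Lemmas A.5 and B.2 give $Z_t\approx Y_t$.

We next treat the on-line density. Let $\mathcal E$ be the ellipsoid $\mathcal E_t$ in local coordinates. With probability tending to one, it contains any given $u$ and lies in the ball $|u|\le r^2$. In these coordinates $\hat\pi_t$ is proportional to
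$$\hat Y_t=1_{\mathcal E}\,e^{\hat q}\,\hat W_t,\qquad\hat W_t(u)=\prod_{s=t-r+1}^t\frac{\hat g(\xi_s-u^Ta_s)}{g(\xi_s)}.$$
By Lemma A.4 and (A.3),
$$1_{\mathcal E}e^{\hat q(u)}\le O_P(1)e^{-\varepsilon_t|u_0|^2},\qquad1/\varepsilon_t=O_P(1).$$
Lemmas B.1(c) and A.3 give
$$\int_{|u|\le r^2}(1+|u|)\,|\hat W_t-W_t|\,du=O_P(r^{2m+3}/j)=o_P(1).$$
Thus $\hat Y_t\approx1_{\mathcal E}e^{\hat q}W_t$, and the latter sequence is tame. By Lemma A.4, at each $u$ it differs by $o_P(1)$ from $Y_t^*$ if $\iota=1$, and from $Y_t$ if $\iota=0$. Lemma B.2 gives $\hat Y_t\approx Y_t^*$ and $\hat Y_t\approx Y_t$, respectively.

If $1$ is not a root, then $Y_t^*\approx Y_t$ by Lemmas A.1(d) and B.2. If $\nu=0$, then $Y_t^*=Y_t$. By the lower bounds in Lemma A.5, all these relations survive normalisation. Finally, $\|v-\theta\|_t\le O_P(1)|u|$ uniformly in $u$, which yields (4.1) and the assertion about means. ◇

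**Proof of Theorem 4.2(b)** Let $\tilde g_\lambda$ be the density proportional to $g(z)\{1-\tanh(\lambda z/\sigma^2)\}$. Denote its mean by $-m_\lambda$, and put $g_\lambda(z)=\tilde g_\lambda(z-m_\lambda)$. Then $g_\lambda$ satisfies (G).

By dominated convergence, $m_\lambda=\lambda+o(\lambda)$ and $\tilde g_\lambda^{1/2}=g^{1/2}(1-\lambda z/(2\sigma^2))+o(\lambda)$ in $L^2$. Since $g^{1/2}\in H^1(\mathbb R)$ and translation is continuous in $L^2$,
$$g_\lambda^{1/2}(\cdot-w)=g^{1/2}\{1+\tfrac12(w\ell+\lambda b)\}+o(|w|+|\lambda|)\quad\text{in }L^2.$$
Also $E\ell b=Eb^2=\nu$. Apply Lemma B.3 to $(w,\lambda)=(u^Ta_s,\eta/\sqrt t)$ for $s\le t-r$. By Lemma B.1(c), the product of the remaining factors differs from $W_t(u)$ by $O_P(r/\sqrt t)$. This proves (4.2), and a Gaussian integration completes the proof. ◇

**Proof of Corollary 5.1** (a) If $d=0$, then $W_t(u)\to1$ in probability by Lemma B.1(b). By Lemma B.2, $Y_t$ may be replaced by its Gaussian factor, whose normalised mean is $(i_gJ_t)^{-1}M_t$. This is the stated expansion in local coordinates, since $\Lambda_tS_t\Lambda_t^T=J_t+o(1)$. For stable roots, $S_t/t\to\Sigma$ and the martingale central limit theorem applies.

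(b) The delay entered Lemmas A.2–A.4 only to control the explosive terms, so these lemmas hold for $k=d=0$. The untruncated estimator has local coordinate $\hat J^{-1}\hat M=(i_gJ_t)^{-1}M_t+o_P(1)$. This is $O_P(1)$, so truncation occurs with probability tending to zero. The proof of Theorem 3.1 used only $\hat\theta_t\in\mathcal E_t$. For known $g$, the function $\psi$ is non-random, and neither the histogram nor the delay buffer is needed. ◇

**Proof of Corollary 5.2** Here $\Lambda_t=\theta^{-t}$ and $Y_t=W_t$. The variable $z'=\theta^{r-1}a_{t-r+1}$ is $\mathcal F_{t-r}$-measurable and tends to $z_\infty\ne0$. The function $\bar W_t(u)=V_t(z'u)/V_t(0)$ is $W_t$ with $a_s$ replaced by the predictable variables $\theta^{s-t}z'$. It is tame by the proof of Lemma A.5.

Fix $u$. By Lemma B.1(b), the product of the factors with $s\le t-i$ is close to one in probability for large $i$, uniformly in $t$, in both $W_t$ and $\bar W_t$. The other $i$ factors differ by $o_P(1)$, because $g$ is uniformly continuous. Hence $W_t\approx\bar W_t$, and $\theta^t(\hat\theta_t-\theta)=\zeta_t/z'+o_P(1)$. Multiply by $a_t=\theta^{-t}X_{t-1}\to z_\infty$. ◇

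## B Auxiliary results

Under (G), the function $g^{1/2}$ is bounded, belongs to $H^1(\mathbb R)$ and has derivative $-\ell g^{1/2}/2$. The control of likelihood tails through square roots of likelihood ratios follows the method of Ibragimov and Has'minskii [7].

**Lemma B.1** *Let $\mathcal I=(t_0,t_1]$ be an interval of integers, and let $c_s$, $s\in\mathcal I$, be $\mathcal F_{s-1}$-measurable vectors. Put*
$$f(u)=\prod_{\mathcal I}\{g(\xi_s-u^Tc_s)/g(\xi_s)\}^{1/2},\qquad\Omega_K=\Big\{\sum_{\mathcal I}|c_s|^2\le K\Big\}.$$

**(a)** *$Ef^2(u)\le1$ and $E\big[f(u)\prod_{\mathcal I}\{1+(u^Tc_s)^2/(4\sigma^2)\}^{1/2}\big]\le1$.*

**(b)** *$E1_{\Omega_K}|\nabla f(u)|^2\le i_gK/4$ and $E1_{\Omega_K}(f(u)-1)^2\le i_gK|u|^2/4$.*

**(c)** *If $h\ge0$ is an $\mathcal F_{t_0}$-measurable function with $\int h\le1$, then*
$$E\Big(\Big|\prod_{\mathcal I}\frac{h(\xi_s-u^Tc_s)}{g(\xi_s)}-f^2(u)\Big|\ \Big|\ \mathcal F_{t_0}\Big)\le|\mathcal I|\,\|h-g\|_1.$$

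**Proof** (a) Put $f_w=g^{1/2}(\cdot-w)$ and $\rho=\langle f_0,f_w\rangle$. Then
$$w\rho=\langle zf_0,f_w\rangle-\langle f_0,(z-w)f_w\rangle.$$
The function $zf_0$ has norm $\sigma$ and is orthogonal to $f_0$. So the first term has modulus at most $\sigma(1-\rho^2)^{1/2}$, and the same is true of the second. This yields the known bound $\rho\le\{1+w^2/(4\sigma^2)\}^{-1/2}$ (cf. [16]). Both products in (a) are therefore terminal values of non-negative supermartingales starting at one.

(b) The function $f$ is a product of bounded, locally $H^1$ functions, and its gradient is
$$\nabla f(u)=\tfrac12f(u)\sum c_s\ell(\xi_s-u^Tc_s).$$
Let $P_u$ be the law under which $\xi_s-u^Tc_s$ has conditional density $g$ for $s\in\mathcal I$. The absolutely continuous part of $P_u$ has density $f^2(u)$. Under $P_u$, the displayed sum is a martingale. Stopping it before $\sum|c_s|^2$ exceeds $K$ gives the first bound. The second follows by integrating along the segment from $0$ to $u$.

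(c) Substitute $y_s=\xi_s-u^Tc_s$ successively. The expectation is at most $\int|\prod h(y_s)-\prod g(y_s)|\,dy$, which is bounded as stated by telescoping. ◇

Divide $\mathbb R^m$ into unit cubes $\mathcal C$ with centres $u_{\mathcal C}$. By the Sobolev embedding and interpolation, there are $\gamma>2$ and $\alpha\in(0,1)$, depending only on $m$, such that
$$\|f\|_{L^\gamma(\mathcal C)}\le C\|f\|_{H^1(\mathcal C)}^\alpha\|f\|_{L^1(\mathcal C)}^{1-\alpha}.$$
For any event $\Omega\subset\Omega_K$, Hölder's inequality and Lemma B.1 give
$$E\,1_\Omega\|f\|_{L^\gamma(\mathcal C)}\le C(K)\Big\{\sup_{u\in\mathcal C}E\,1_\Omega f(u)\Big\}^{1-\alpha}.\tag{B.1}$$
Call a sequence of non-negative random functions $F_t$ *tame* if
$$\sum_{\mathcal C}(1+|u_{\mathcal C}|)\,\|F_t^{1/2}\|_{L^\gamma(\mathcal C)}=O_P(1).$$

**Lemma B.2** *Let $F_t$ and $G_t$ be tame, and suppose that $F_t(u)-G_t(u)\to0$ in probability for every $u$. Then $\int(1+|u|)F_t\,du=O_P(1)$ and $\int(1+|u|)|F_t-G_t|\,du\to0$ in probability.*

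**Proof** Squaring the defining bound gives $\sum_{\mathcal C}(1+|u_{\mathcal C}|)^2\|F_t\|_{L^{\gamma/2}(\mathcal C)}=O_P(1)$, and likewise for $G_t$. This proves the first claim. It also bounds the contribution of $|u|>K$ by $O_P(1)/K$, uniformly in $K$.

On the ball $|u|\le K$, Fubini's theorem shows that $\int\min(1,|F_t-G_t|)\,du\to0$ in probability. In particular, the set where $|F_t-G_t|>1$ has vanishing measure. The integral over that set is $o_P(1)$ by Hölder's inequality, since $\gamma/2>1$. ◇

The last lemma is standard (see [22], [3], [9]). We include the argument for the form used here.

**Lemma B.3** *Let $g_{(h)}$ be densities such that $g_{(h)}^{1/2}=g^{1/2}(1+\tfrac12h^T\dot\ell)+o(|h|)$ in $L^2$. Put $\mathcal J=\int\dot\ell\dot\ell^Tg$. Let $h_s$ be a predictable triangular array with $\max|h_s|=o_P(1)$ and $\sum|h_s|^2=O_P(1)$. Then*
$$\sum\log\frac{g_{(h_s)}(\xi_s)}{g(\xi_s)}=\sum h_s^T\dot\ell(\xi_s)-\tfrac12\sum h_s^T\mathcal Jh_s+o_P(1).$$

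**Proof** Put $\delta_s=\{g_{(h_s)}(\xi_s)/g(\xi_s)\}^{1/2}-1$ and $V=\sum h_s^T\mathcal Jh_s$. Given $\mathcal F_{s-1}$, the variable $\delta_s$ has mean $-h_s^T\mathcal Jh_s/8+o(|h_s|^2)$. It differs from $h_s^T\dot\ell(\xi_s)/2$ by $o(|h_s|)$ in conditional $L^2$. Hence
$$\sum\delta_s=\tfrac12\sum h_s^T\dot\ell(\xi_s)-V/8+o_P(1).$$
Truncate $\dot\ell$ at a fixed level and then let the level grow. This gives $\sum\delta_s^2=V/4+o_P(1)$ and $\max|\delta_s|=o_P(1)$; compare [6, Section 2.7]. It remains to use $2\log(1+\delta)=2\delta-\delta^2+o(\delta^2)$. ◇
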